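# Diffusion models trained to zero loss: a divergent score error and an optimal generation error

Claude

*Autonomous unpublished manuscript*

## Abstract

Error bounds for diffusion models usually pass through the mean squared error of the learned score. For deep ReLU networks trained by gradient descent on a denoising objective with fixed noise, Wang, He and Tao found that their bound of this kind cannot be made to vanish, and asked whether the obstruction is intrinsic. We show that it is intrinsic for the score but not for the generated distribution. In any fixed dimension $d\ge2$, a network of polynomial width trained to zero loss has expected score error at least a constant times the irreducible denoising loss. Nevertheless, for every data set, the unmodified stochastic sampler approaches the Gaussian kernel density estimate in total variation, polynomially fast in the number of noise levels and the largest noise level. For $\alpha$-Hölder densities with $\alpha\le2$, the pipeline attains the minimax rate $n^{-\alpha/(2\alpha+d)}$ while its expected score error tends to infinity. The proof shows that the error of the trained network is asymptotically uncorrelated in space, and that the sampler averages such errors out.

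## 1 Introduction

The accuracy of a diffusion model is normally established in two steps. Training is shown to give a small $L^2$ score error, and Girsanov's theorem turns this into a small generation error [3, 5].

Wang, He and Tao [22] carried out this program for a concrete pipeline. Each of $n$ samples is corrupted once at each of $N$ noise levels. A deep ReLU network is fitted to these $nN$ examples by gradient descent (GD), and then used in the discretized reverse SDE. They proved that the training loss decays exponentially. They also observed that their full error bound stays away from zero, because a network that fits the noisy labels has a generalization gap at least as large as the irreducible denoising loss. They left open whether this floor comes from the analysis or from the algorithm [22, Section 3.3].

The question is whether a network that has fitted all of its training noise can be a good generator. We show that it can, although its score is wrong. Our contributions are as follows.

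- The score error of the trained network has a floor (Theorem 1). No bound containing that error as an additive term can vanish.
- We prove a sampling bound in which the score error is averaged over short time windows *before* it is squared (Theorem 2). It holds in every dimension and for every data distribution with a finite second moment.
- Our main result is a full error analysis whose bound does vanish (Theorem 3). It needs no weight penalty, no early stopping of GD and no clipping of the network.
- The pipeline is minimax optimal in total variation for Hölder densities of order at most two, without logarithmic factors, while its expected score error diverges (Corollary 1).

Section 4 discusses the design space. Appendix A lists limitations.

### 1.1 Related works

**Sampling.** The bounds in [3, 5, 22] contain the full $L^2$ score error. Giapitzakis et al. [10] reduce its amplification over time, but still need it to be small. Khelifa et al. [14] show that only the gradient component of the error is visible to the marginals, and construct accurate samplers with large score error. Our cancellation comes from oscillation, and it applies to gradient fields too. Stability of SDEs under weakly small changes of drift is known in other settings, for example in Galeati and Ling [8]. Theorem 2 is a version for the discrete sampler that involves only expectations under the true process.

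**Training.** Minimax rates are known for empirical risk minimizers over suitably sized network classes [19]. Han et al. [12] analyze early-stopped GD for two-layer networks. Both approaches aim at an accurate score. Li et al. [16] observed that the exact empirical score generates a kernel density estimate. Our network does not converge to that score. To our knowledge, no vanishing generation error was known for a network trained to interpolate the denoising labels.

**Overfitting.** Farghly et al. [7] prove that the noise-averaged empirical score loss and the population score loss cannot both be small without exponentially many samples. Fixed-noise objectives are studied for random features in high dimension in [9, 21], and lazy training in high dimension in [15]. For flow matching with $d$ proportional to $n$, a small training loss can coexist with a large generation error [24]. In fixed dimension, kernel interpolation is known to be inconsistent in $L^2$ [11, 20], and the mechanism behind Theorem 1(ii) comes from those works. Our main point is that the sampler built on the interpolant is consistent anyway.

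### 1.2 Notations

We write $|\cdot|$ for the Euclidean norm and $\varphi_t$ for the density of $\mathcal N(0,tI_d)$. The symbol $\lesssim$ hides a universal constant. Unless stated otherwise, $c,C>0$ depend only on the dimension $d$ and the depth $L$, and may change from line to line.

## 2 Basics of diffusion-based generative models

### 2.1 Forward and backward processes

We use the variance exploding model, with the variance as time. Thus $X_t$ is a Brownian motion started at $X_0\sim P_0$. Its density is $p_t=P_0*\varphi_t$ and its score is $s_t=\nabla\log p_t$.

Fix noise levels $0<\sigma_0<\dots<\sigma_N$, and put $t_j=\sigma_j^2$, $\gamma_j=t_j-t_{j-1}$, $\delta=t_0$ and $T=t_N$. For a score model $S(x,\sigma)$, the sampler of [22] is
$$Y_N\sim\mathcal N(0,TI_d),\qquad Y_{j-1}=Y_j+\gamma_jS(Y_j,\sigma_j)+\sqrt{\gamma_j}\,\xi'_j, \tag{1}$$
with independent standard Gaussians $\xi_j'$. Let $q$ be the law of $Y_0$ given $S$. The score error is
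$$E_S=\sum_{j=1}^N\gamma_j\int|e_j|^2p_{t_j},\qquad e_j=S(\cdot,\sigma_j)-s_{t_j}.$$

### 2.2 Denoising score matching

Given data $x_1,\dots,x_n$, draw independent $\xi_{ij}\sim\mathcal N(0,I_d)$ once. For $1\le j\le N$, the inputs and labels are
$$z_{ij}=(x_i+\sigma_j\xi_{ij},\sigma_j),\qquad y_{ij}=-\xi_{ij}/\sigma_j.$$
With total weights $\beta_j>0$, the objective is
$$\mathcal L(\theta)=\frac1{2n}\sum_{i=1}^n\sum_{j=1}^N\beta_j\,|\sigma_jS(\theta;z_{ij})+\xi_{ij}|^2.$$

Let $\hat p_t=\frac1n\sum_i\varphi_t(\cdot-x_i)$ be the Gaussian kernel density estimate. For $w=(x,\sigma)$, write $\hat p(w)=\hat p_{\sigma^2}(x)$ and $\hat s(w)=\nabla_x\log\hat p(w)$. The posterior probability that $w$ came from $x_i$, and the resulting variance of the label, are
$$\pi_i(w)=\frac{\varphi_{\sigma^2}(x-x_i)}{n\hat p(w)},\qquad \hat V(w)=\sigma^{-4}\sum_i\pi_i(w)\Big|x_i-\sum_{i'}\pi_{i'}(w)x_{i'}\Big|^2.$$

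## 3 Error analysis for diffusion models trained to zero loss

### 3.1 Training

**Architecture and algorithm.** These are as in [22], with the bias absorbed into a constant input coordinate:
$$S(\theta;w)=W_{L+1}\,\mathrm{ReLU}(W_L\cdots\mathrm{ReLU}(W_0\bar w)),\qquad \bar w=(x,\sigma,1).$$
The width is $m$. The entries of $W_0,\dots,W_L$ start as independent $\mathcal N(0,2/m)$ variables, and those of $W_{L+1}$ as $\mathcal N(0,1/d)$ variables. GD on $\mathcal L$ updates $W_1,\dots,W_L$ and produces iterates $\theta^{(k)}$.

Fix $d\ge2$ and $L\ge1$. Below, $A$ is a large constant depending only on $d$ and $L$.

**Assumption 1 (data and schedule).** For some $\Lambda\ge2$, we have $\max_i|x_i|\le\Lambda$ and $\log n\le\Lambda$. Moreover $\sigma_j=\psi(j/N)$, where $\psi\in C^2[0,1]$ satisfies $\Lambda^{-1}\le\psi,\psi'\le\Lambda$ and $|\psi''|\le\Lambda$.

**Assumption 2 (sizes).** Let $\Gamma=\max\{nN,\max_j\beta_j,\max_j\beta_j^{-1}\}$. Then $N\ge\Lambda^A$, $m\ge\Gamma^A$, and the learning rate is $\Gamma^{-A}/m$.

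In Theorems 1 and 3 the data are deterministic. The randomness comes from the $\xi_{ij}$ and the initialization.

**Theorem 1 (zero loss and a floor for the score).** Under Assumptions 1 and 2, the following hold.

(i) With probability at least $1-CN^{-1/A}$, we have $\mathcal L(\theta^{(k)})\le\Gamma^A\exp(-k\Gamma^{-2A})$ for all $k$.

(ii) For every $k\ge\Gamma^{3A}$ and every distribution $P_0$, the network $S(\theta^{(k)};\cdot)$ satisfies
$$\mathbb E\,E_S\ge c\sum_{j=1}^N\gamma_j\int\hat V(x,\sigma_j)\min\{p_{t_j}(x),\hat p_{t_j}(x)\}\,dx-CN^{-1/A}.$$

Suppose the data are i.i.d. from a compactly supported $P_0$, the schedule $\psi$ is fixed, and $n,N\to\infty$. Then the sum in (ii) tends to
$$\int_\delta^T t^{-2}\,\mathrm{mmse}(t)\,dt,\qquad \mathrm{mmse}(t)=\mathbb E|X_0-\mathbb E[X_0|X_t]|^2.$$
Up to normalization, this is the irreducible loss $-\bar C$ of [22] under likelihood weighting. It is positive unless $P_0$ is a point mass.

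### 3.2 Sampling

Choose a subgrid $\delta=\tau_0<\tau_1<\dots<\tau_K=T$ of $\{t_j\}$. We call the intervals $(\tau_{k-1},\tau_k]$ *windows*. Define the windowed error, and the tail error at level $B\ge0$, by
$$E_W=\sum_{k=1}^K\frac1{\tau_k-\tau_{k-1}}\,\mathbb E\,\Big|\,\mathbb E\Big[\sum_{t_j\in(\tau_{k-1},\tau_k]}\gamma_je_j(X_{t_j})\,\Big|\,X_{\tau_k}\Big]\Big|^2,$$
$$E_B=\sum_{j=1}^N\gamma_j\,\mathbb E\big(|e_j(X_{t_j})|-B/\sigma_j\big)_+^2.$$

**Theorem 2 (sampling without an accurate score).** Let $d\ge1$, let $S$ be any measurable score model, and let $\mathrm m_2^2=\mathbb E|X_0|^2<\infty$. Suppose $\tau_k\le(1+\varepsilon)\tau_{k-1}$ for all $k$, where $0<\varepsilon\le1/d$. Then, for every $B\ge0$,
$$\mathrm{KL}(p_\delta|q)\lesssim\frac{\mathrm m_2^2}T+E_W+E_B+\Big(d\max_j\frac{\gamma_j}{t_{j-1}}+B^2(1+B)(d\varepsilon)^{1/4}\Big)\log\frac{eT}\delta. \tag{2}$$

Jensen's inequality gives $E_W\le E_S$, so $B=0$ recovers the usual bound. For $B>0$, the error may be large on all of space, provided its local averages are small.

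### 3.3 Full error analysis

**Theorem 3 (main result).** Under Assumptions 1 and 2, let $k\ge\Gamma^{3A}$ and run (1) with $S=S(\theta^{(k)};\cdot)$. Put $\hat{\mathrm m}_2^2=\frac1n\sum_i|x_i|^2$. Then
$$\mathbb E\,\mathrm{TV}(q,\hat p_\delta)\le C\Big(\frac{\hat{\mathrm m}_2}{\sqrt T}+N^{-1/A}\Big).$$

The data need no separation or regularity. The sample size can be anything from $1$ to $\exp(N^{1/A})$.

**Corollary 1.** Let the $x_i$ be i.i.d. from a distribution $P_0$ on the unit ball. In the setting of Theorem 3,
$$\mathbb E\,\mathrm{TV}(q,p_\delta)\le C\Big(T^{-1/2}+N^{-1/A}+\sqrt{(1+\delta^{-d/2})/n}\Big).$$
Suppose also that $P_0$ has an $\alpha$-Hölder density on $\mathbb R^d$, with $0<\alpha\le2$. Take $\delta=n^{-2/(2\alpha+d)}$, $T=n$, $N\ge n^{2A}$, and either schedule of Section 4.1. Then, as $n\to\infty$,
$$\mathbb E\,\mathrm{TV}(q,P_0)=O\big(n^{-\alpha/(2\alpha+d)}\big)\qquad\text{and}\qquad\mathbb E\,E_S\to\infty.$$
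The implied constant depends on $P_0$ only through $\alpha$ and the Hölder norm.

This is the minimax rate for estimating such densities [23].

**Main technical steps.** GD selects, up to a small error, the minimum-norm interpolant for the neural tangent kernel. A commutator estimate shows that this interpolant is local. Within a small cell, an entropy comparison with a Poisson process shows that the labels are close to independent. The error of the network therefore has light tails and almost no correlation between distinct points. These two properties make $E_B$ and $E_W$ small.

## 4 Consequences for the design space

### 4.1 Choice of weighting and schedule

The two schedules compared in [22] are the exponential and the polynomial one:
$$\psi(\tau)=\sigma_0(\sigma_N/\sigma_0)^\tau,\qquad \psi(\tau)=\big((1-\tau)\sigma_0^{1/\rho}+\tau\sigma_N^{1/\rho}\big)^\rho\quad(\rho\ge1\text{ fixed}).$$
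Theorem 3 gives the same limit for both, and for every positive weighting. These choices can affect the cost of reaching the limit. The limit itself is set by $\sigma_0$, which acts as a bandwidth.

Theorem 3 is therefore also a memorization theorem. The model outputs a random training point plus $\mathcal N(0,\delta I_d)$ noise, even though it never learns the empirical score. Whether this generalizes depends on $n$ and $\delta$, in agreement with [7].

### 4.2 Choice of sampler

The noise in (1) is essential to Theorem 2. Take $d=1$, $P_0=\mathcal N(0,1)$ and $S=s_t+b\sin(x/r)$. As $r\to0$ and then $N\to\infty$, we have $E_S\to b^2(T-\delta)/2$. For fixed windows, $E_W\to0$ by the Riemann–Lebesgue lemma. Taking $B=b\sqrt T$ and $\varepsilon\to0$ leaves only the initialization error in (2).

The probability flow ODE with the same $S$ behaves differently. Its velocity changes sign in every period inside $(-b,b)$, so for small $r$ a trajectory started in $(-b/2,b/2)$ moves by at most $2\pi r$. If $b\gg\sqrt T$, the ODE essentially returns its initial noise.

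# Appendix

## A Conclusions and limitations

**Conclusions.** For the pipeline of [22], training to zero loss prevents score estimation but allows optimal distribution estimation.

**Limitations.** The dimension is fixed, whereas the optimization theorem of [22] takes $d$ at least polylogarithmic in $nN$. The exponent $A$ is large and has not been optimized. The end-to-end bound is in total variation rather than KL, and the network is in the kernel regime. The restriction $\alpha\le2$ comes from the bias of Gaussian smoothing.

## B Proofs for training

Enlarging $\Lambda$ preserves Assumption 1, so we take $\Lambda=N^{1/A}$. We may assume that $\Lambda$ exceeds a large constant, since otherwise Theorems 1 and 3 hold by the choice of $C$. In particular $nN\le e^{2\Lambda}$.

We use a cell size $\Delta=\Lambda^{-A'}$. Here $A'$ is a large constant, and $A$ is large in terms of $A'$. **We write $a\preceq b$ if $a\le\Lambda^Cb$.** Exponents denoted by $C$ never depend on $A'$ or $A$.

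Put $Z=\{z_{ij}\}$ and
$$D=d+1,\qquad\varsigma=\tfrac{D+1}2,\qquad h=\min\{n^{-1/d},(nN)^{-1/D}\},\qquad\nu=\frac1N\sum_{j=1}^N\mathrm{Leb}_d\otimes\delta_{\sigma_j}.$$
We write $\|\cdot\|_\nu$ for the $L^2(\nu)$ norm, and call $\mathbb R^d\times\{\sigma_j\}$ a *slice*. Note that
$$h\le N^{-1/D},\qquad nh^d(1+Nh)\le2,\qquad \mathbb E|Z\cap U|=nN\int_U\hat p\,d\nu.$$
Also $N\gamma_j\preceq1$, $\hat p\preceq 1$ on all slices, and a cube of side $r$ has $\nu$-measure $\preceq r^d(r+1/N)$.

**The bulk.** Call $x_i$ *heavy* if at least $n\Lambda^{-C_1}$ data points lie within $\sigma_0$ of it. Partitioning the ball of radius $\Lambda$ into sets of diameter $1/\Lambda$ shows that, for a suitable $C_1$, at most $n\Lambda^{-4}$ points are not heavy.

Let $R=C_2\sqrt{\log\Lambda}$ with $C_2$ large, and start $X_t$ from the empirical distribution. The Brownian maximal inequality on dyadic intervals gives
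$$\Pr\big(\mathrm{dist}(X_t,\text{heavy points})\le R\sqrt t\ \text{ for all }t\in[\delta,T]\big)\ge1-2\Lambda^{-4}. \tag{3}$$
Let $\mathcal B\subset\mathbb R^D$ be the centered ball of radius $2\Lambda^3$, and define
$$\Omega=\{(x,\sigma):\sigma_1\le\sigma\le\sigma_N,\ \mathrm{dist}(x,\text{heavy points})\le(R+1)\sigma\},$$
$$\Omega'=\{(x,\sigma)\in\mathcal B:\sigma_1\le\sigma\le\sigma_N,\ \hat p(x,\sigma)\ge\Delta/2\}.$$
Then $\Omega\subset\mathcal B/2$ and $\hat p\succeq1$ on $\Omega$. On $\mathcal B\cap\{\sigma\ge\sigma_0/2\}$, the derivatives of $\log\hat p$, $\hat s$ and $\hat V$ of any fixed order are $\preceq1$. Indeed, they are polynomials in $x$, $1/\sigma$ and posterior moments of the data.

The goal of B.1–B.5 is the following description of the trained network.

**Proposition 1.** Let $S=S(\theta^{(k)};\cdot)$ with $k\ge\Gamma^{3A}$. There are an event $G'$ with $\Pr(G'^c)\preceq1/N$ and a random vector field $u$ supported in $\Omega$ such that:

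(a) $\mathbb E\big[1_{G'}\|(S-\hat s)1_\Omega-u\|_\nu^2\big]\preceq\Delta$;

(b) $\mathbb E\|u\|_\nu^2\preceq1$, and $\mathbb E\|(|u|-b)_+\|_\nu^2\preceq b^{-2/3}+\Delta^{1/2}$ for all $b\ge1$;

(c) $\displaystyle\frac1N\sum_j\iint\big|\mathbb E\,u(x,\sigma_j)\cdot u(x',\sigma_j)\big|\,dx\,dx'\preceq\Delta^{1/4}$.

### B.1 The neural tangent kernel

Let $\kappa_0(\cos\vartheta)=1-\vartheta/\pi$ and $\kappa_1(\cos\vartheta)=(\sin\vartheta+(\pi-\vartheta)\cos\vartheta)/\pi$. With $\circ l$ denoting $l$-fold composition, put
$$\kappa=\sum_{l=1}^L\kappa_1^{\circ l}\prod_{i=l}^L\big(\kappa_0\circ\kappa_1^{\circ i}\big),\qquad K(w,w')=|\bar w||\bar w'|\,\kappa\Big(\frac{\bar w\cdot\bar w'}{|\bar w||\bar w'|}\Big).$$
Let $H$ be the reproducing kernel Hilbert space of $\kappa$ on the sphere $\mathbb S^D$. We identify $\check g\in H$ with the function $g(w)=|\bar w|\,\check g(\bar w/|\bar w|)$ on $\mathbb R^D$. We write $\|g\|_a$ for the norm of $\check g$ in the Sobolev space $H^a(\mathbb S^D)$. Vector fields are treated coordinatewise.

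For a finite set $Z'$, let $I_{Z'}y$ be the minimum-norm interpolant of the values $y$ on $Z'$. On $H$, the map $I_{Z'}$ is the orthogonal projection onto $\mathrm{span}\{K(\cdot,z):z\in Z'\}$.

**Lemma 1.** The norm of $H$ is equivalent to $\|\cdot\|_\varsigma$, and $C\kappa-\kappa_1^{\circ(L+1)}$ is a positive semidefinite kernel on $\mathbb S^D$. For some fixed $J$ and all smooth $\omega$ on the sphere,
$$|\langle\omega f,g\rangle_H-\langle f,\omega g\rangle_H|\le C\|\omega\|_{C^J}\|f\|_H\|g\|_{\varsigma-1}. \tag{4}$$

*Proof.* We use endpoint expansions, as in [4]. The angle map $\Phi(\vartheta)=\arccos\kappa_1(\cos\vartheta)$ is smooth on $[0,\pi]$, because $1-\kappa_1(\cos\vartheta)$ is $\vartheta^2$ times a positive smooth function. It satisfies $\Phi(0)=0$, $\Phi'(0)=1$ and $\Phi'(\pi)=0$. Hence $F(\vartheta)=\kappa(\cos\vartheta)$ is smooth on $[0,\pi]$, with $F'(0)=-L(L+1)/(2\pi)$ and $F'(\pi)=0$.

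Taylor expansion in $\sqrt{1\mp x}$ at the two endpoints gives, for any even $M$,
$$\kappa(x)=\sum_{i=0}^Ma_i(1-x)^{i+1/2}+\sum_{i=1}^Mb_i(1+x)^{i+1/2}+(\text{a }C^M\text{ function}),\qquad a_0<0.$$
By Rodrigues' formula, the eigenvalue of $(1\mp x)^a$ on spherical harmonics of degree $r$ is a positive constant times
$$(\pm1)^r\,\frac{(-a)(1-a)\cdots(r-1-a)}{(a+D)(a+D+1)\cdots(a+D+r-1)}.$$
For half-integer $a$, this fraction equals $\mathrm{const}\cdot r^{-2a-D}(1+O(1/r))$. The constant is negative when $a=1/2$. The $C^M$ remainder has eigenvalues $O(r^{-M})$. Thus the eigenvalues of $\kappa$ satisfy
$$\lambda_r=c\,r^{-2\varsigma}(1+O(1/r)).$$
The same argument gives $O(r^{-2\varsigma})$ for $\kappa_1^{\circ(L+1)}$.

All $\lambda_r$ are positive. Indeed, the Taylor series of $\kappa$ at $0$ dominates that of $c\kappa_1^2$ coefficientwise, and every coefficient of $\kappa_1^2$ is positive. This proves the first two claims.

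Write $\langle f,g\rangle_H=\langle\mathsf Af,g\rangle_{L^2}$, where $\mathsf A$ multiplies degree $r$ by $1/\lambda_r$. Multiplication by a linear function $\mathsf l$ sends degree $r$ to degrees $r\pm1$, and $\lambda_{r+1}^{-1}-\lambda_r^{-1}=O(r^{2\varsigma-1})$. So the commutator $[\mathsf A,\mathsf l]$ maps $H^\varsigma$ to $H^{1-\varsigma}$, with norm at most $C|\nabla\mathsf l|$. Moreover,
$$[\mathsf A,e^{i\mathsf l}]=\int_0^1e^{i(1-\tau)\mathsf l}\,[\mathsf A,i\mathsf l]\,e^{i\tau\mathsf l}\,d\tau.$$
On each Sobolev space, multiplication by $e^{i\tau\mathsf l}$ has norm at most polynomial in $|\nabla\mathsf l|$. Extend $\omega$ to a compactly supported function on $\mathbb R^{D+1}$ and apply Fourier inversion to obtain (4). ∎

### B.2 Geometry of the training inputs

We define *tiles* of side $\ell=\Lambda^{C_3}h$.

- If $n\le N^d$, then $h\ge1/N$. We partition $\mathbb R^d\times[\sigma_1,\sigma_N]$ into $D$-dimensional cubes, adjusting $\ell$ by a factor at most two so that they fit.
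- If $n>N^d$, then $h<1/N$. We partition each slice into $d$-dimensional cubes.

In both cases a tile has $\nu$-measure $\preceq1/(nN)$. A tile is *filled* if its points of $Z$ form a $c_*\ell$-net of it, where $c_*$ is a small constant depending on $D$.

For $z$ in a finite set $Z'$, define its *crowding* by $\chi_z=\max\{1,h/\mathrm{dist}(z,Z'\setminus\{z\})\}$. It can only decrease when $Z'$ shrinks.

The next lemma collects estimates of a type standard in scattered data approximation [18].

**Lemma 2.** (a) If $Z'\subset\mathcal B$, then $\|I_{Z'}y\|_H^2\preceq h^{-1}\sum_{z\in Z'}\chi_z|y_z|^2$.

(b) If $\mathcal T$ is a union of filled tiles, each meeting $\Omega$, and $g\in H$, then
$$\sup_{\mathcal T}|g|^2+nN\|g1_{\mathcal T}\|_\nu^2\preceq\sum_{z\in Z\cap\mathcal T}|g(z)|^2+h\|g\|_H^2.$$

(c) If $|\check g|\le M$ on an $r$-net of the sphere and $r$ is small, then $\|g\|_{\varsigma-1}\le Cr(\|g\|_H+r^{-\varsigma}M)$.

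*Proof.* On $2\mathcal B$, passing between Euclidean and spherical Sobolev norms costs a factor $\Lambda^C$.

(a) Interpolate with disjointly supported smooth bumps of radii $h/(4\chi_z)$. A bump of radius $r$ has squared $H^\varsigma$ norm $O(r^{D-2\varsigma})=O(1/r)$. The squared norm of the sum is at most twice the sum of the squared norms. This includes the fractional seminorm, since any pair of points meets at most two supports.

(b) Place each tile in a $D$-dimensional cube $\mathcal C$ of side $\ell$. These cubes overlap $\preceq1$ times. The Bramble–Hilbert lemma [6], Sobolev embedding and scaling give a polynomial $P$ of degree less than $\varsigma$ with
$$\sup_{\mathcal C}|g-P|^2\le C\ell\,|g|^2_{H^\varsigma(\mathcal C)}.$$
By Markov's inequality for polynomials, the supremum of $|P|$ on the tile is at most twice its maximum on a $c_*\ell$-net. Hence
$$\sup_{\rm tile}|g|^2\le C\sum_{z\in Z\cap\,\rm tile}|g(z)|^2+C\ell\,|g|^2_{H^\varsigma(\mathcal C)}.$$
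Now sum over the tiles.

(c) The same argument in a fixed finite atlas gives $\|g\|_0\le C(M+r^\varsigma\|g\|_\varsigma)$. Combine this with $\|g\|_{\varsigma-1}\le C(r^{1-\varsigma}\|g\|_0+r\|g\|_\varsigma)$. ∎

Put $\ell_*=\Lambda^{C_3}\Delta^{-1}\max\{h,1/N\}$. Checking the two cases above gives
$$\ell_*\le\Delta^{-C}N^{-1/D},\qquad\ell_*^{-2\varsigma}\le nN/h. \tag{5}$$
Let $G$ be the event that all of the following hold:

- $Z\subset\mathcal B/2$;
- every tile meeting $\Omega$ is filled;
- every point of $\Omega'$ is within $\ell_*$ of $Z$;
- $\chi_z\le nN$ for all $z\in Z$.

**Lemma 3.** If $C_3$ is large enough, then $\Pr(G^c)\preceq1/N$. For every Borel set $U$ and every $M\ge1$,
$$\mathbb E\sum_{z\in Z\cap U}\chi_z1_{\{\chi_z\ge M\}}\preceq M^{-1}\,\mathbb E|Z\cap U|. \tag{6}$$

*Proof.* Given $z_{ij}$, the expected number of other inputs within distance $h/M$ is $\preceq n(h/M)^d(1+Nh)\le2M^{-2}$. Here we use $d\ge2$. Integrating this tail gives (6). A union bound with $M=nN$ handles the last condition in $G$.

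The first condition holds if all $|\xi_{ij}|\le\Lambda$. This fails with probability at most $CnNe^{-\Lambda^2/4}$.

For the second condition, split each tile meeting $\Omega$ into a bounded number of congruent cubes of diameter at most $c_*\ell$. For the third, take the balls of radius $\ell_*/2$ around a maximal $\ell_*/2$-separated subset of $\Omega'$. This gives $\preceq nN$ sets. By the lower bounds on $\hat p$, each contains at least $\Lambda^2$ inputs in expectation when $C_3$ is large. The inputs are independent, so each set is empty with probability at most $e^{-\Lambda^2}$. ∎

### B.3 Gradient descent finds the interpolant

Let $\Psi(v)$ be the last hidden layer at initialization. Let $J_\theta(v)$ be the Jacobian of the output with respect to the trained weights. We use two known facts. There is $c_0>0$ such that, for fixed unit inputs $v,v'$ and large $m$, the following hold with probability at least $1-\exp(-m^{c_0})$:

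- **(N1)** $|\Psi(v)\cdot\Psi(v')-\kappa_1^{\circ(L+1)}(v\cdot v')|\le m^{-c_0}$, and $\|\frac{2d}mJ_{\theta^{(0)}}(v)J_{\theta^{(0)}}(v')^\top-\kappa(v\cdot v')I_d\|\le m^{-c_0}$.
- **(N2)** $\|J_\theta(v)-J_{\theta^{(0)}}(v)\|\le m^{1/2-c_0}$ for all $\theta$ with $\|\theta-\theta^{(0)}\|_F\le m^{-1/4}$.

Fact (N1) is [2, Theorem 3.1], in the layer-by-layer form given in its proof. Polarization in the Gaussian rows of $W_{L+1}$ handles vector outputs. Fact (N2) is [1, Theorem 5(a)] with radius $m^{-1/4}$.

From now on, let $f=I_Zy$.

**Lemma 4.** There is an event $G'\subset G$, with $\Pr(G'^c)\preceq1/N$, on which the loss bound of Theorem 1(i) holds. For $k\ge\Gamma^{3A}$,
$$\mathbb E\big[1_{G'}\|(S(\theta^{(k)};\cdot)-f)1_\Omega\|_\nu^2\big]\preceq N^{-1/D}.$$

*Proof.* This is the usual linearization argument [1, 2]. Write $S_k=S(\theta^{(k)};\cdot)$. On $G$, Lemma 2(a) gives $a^\top K(Z,Z)^{-1}a=\|I_Za\|_H^2\le\Gamma^C|a|^2$. So the spectrum of $K(Z,Z)$ lies in $[\Gamma^{-C},\Gamma^C]$.

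Let $G'$ be the part of $G$ on which the following also hold:

- (N1) and (N2) hold for all normalized training inputs;
- $|S_0|\le\Gamma^C$ on $Z$;
- the initial operator norms are at most $C$ for $W_0,\dots,W_L$, and at most $C\sqrt m$ for $W_{L+1}$.

Union bounds and Gaussian tails give $\Pr(G'^c)\preceq1/N$.

Let $\mathsf W=\mathrm{diag}(\sigma_j\sqrt{\beta_j/n})$ and $\varrho_k=\mathsf W(S_k(Z)-y)$, so that $\mathcal L(\theta^{(k)})=\frac12|\varrho_k|^2$. A GD step has length at most $\Gamma^{C-A}m^{-1/2}|\varrho_k|$. While the iterates stay in the ball of (N2), integrating the Jacobian along a step gives
$$S_{k+1}(w)-S_k(w)=-\frac{\Gamma^{-A}}{2d}\big(K(w,Z)+O(\Gamma^Cm^{-c_0})\big)\mathsf W\varrho_k. \tag{7}$$
This holds for $w\in Z$, and for every $w\in\mathcal B$ that satisfies (N1) and (N2) together with $Z$.

For $w\in Z$ and $A$ large, (7) yields $|\varrho_{k+1}|\le(1-\Gamma^{-A-C})|\varrho_k|$. The total movement is therefore at most $\Gamma^Cm^{-1/2}<m^{-1/4}$. By induction the iterates never leave the ball, and the loss bound follows.

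Summing (7) gives $S_k(w)=S_0(w)+K(w,Z)a_k+O(\Gamma^Cm^{-c_0})$, with $a_k$ independent of $w$. Solving for $a_k$ on $Z$ gives
$$S_k(w)=f(w)+(S_0-I_ZS_0)(w)+O\big(\Gamma^C(m^{-c_0}+|\varrho_k|)\big).$$
The last term is at most $1/N$ when $k\ge\Gamma^{3A}$.

Given $Z$ and the hidden layers, $(S_0-I_ZS_0)(w)$ is a centered Gaussian vector. By (N1) and the kernel domination in Lemma 1, its second moment is at most
$$C\sup\{|g(w)|^2:\|g\|_H\le1,\ g|_Z=0\}+\Gamma^Cm^{-c_0}.$$
For $w\in\Omega$ on a slice, this is $\preceq h+1/N$ by Lemma 2(b).

For each fixed $w$, (N1) or (N2) fails with probability at most $\Gamma^C\exp(-m^{c_0})$. That event contributes negligibly, because $|S_k(w)|+|f(w)|\le\Gamma^C\sqrt m$ on $G'$. Integrating over $\Omega$ finishes the proof. ∎

### B.4 The interpolant is local

The next proof adapts the cutoff argument used for the decay of Lagrange functions [13]. The norm of $H$ is nonlocal, and (4) takes the place of the product rule.

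**Lemma 5.** Work on $G$. Let $0\le\omega\le1$ be smooth and supported in $\Omega'$, with derivatives of each order $i$ of size $O(\Delta^{-i})$. Suppose $g=I_Zg$ and $|g|\preceq1$ on $Z\cap\mathrm{supp}\,\omega$. Then $v=\omega^2g-I_Z(\omega^2g)$ satisfies
$$\|v1_\Omega\|_\nu^2\le\Delta^{-C}N^{-2/D}\Big(1+\frac h{nN}\|g\|_H^2\Big).$$

*Proof.* Both $v$ and $\omega^2v$ vanish on $Z$, so they are orthogonal to the range of $I_Z$. Hence
$$\|v\|_H^2=\big(\langle\omega^2g,v\rangle_H-\langle\omega g,\omega v\rangle_H\big)+\big(\langle\omega g,\omega v\rangle_H-\langle g,\omega^2v\rangle_H\big).$$
By (4), this is at most
$$\Delta^{-C}\big(\|v\|_H\|\omega g\|_{\varsigma-1}+\|g\|_H\|\omega v\|_{\varsigma-1}\big).$$
The set $Z$ together with the complement of $\mathrm{supp}\,\omega$ is an $\ell_*$-net of the sphere. On this net, $\omega v=0$ and $|\omega g|\preceq1$. Lemma 2(c) therefore gives
$$\|v\|_H\le\Delta^{-C}\ell_*(\|g\|_H+\ell_*^{-\varsigma}).$$
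Finally, $\|v1_\Omega\|_\nu^2\preceq\frac h{nN}\|v\|_H^2$ by Lemma 2(b). Now use (5). ∎

Partition $\mathbb R^D$ into cubes of side $\Delta$, and call those meeting $\Omega$ *cells*. There are $\preceq\Delta^{-D}$ cells. A cell $Q$ is *interior* if its concentric triple $3Q$ lies in $\mathbb R^d\times[\sigma_1,\sigma_N]$. In that case $3Q\subset\Omega'$.

For an interior cell, put $Z_Q=Z\cap3Q$, so that $\mathbb E|Z_Q|\preceq nN\Delta^D$. Let $G_Q$ be the event that all tiles meeting $Q\cap\Omega$ are filled. Define
$$\mathcal I_Qa=1_{G_Q}1_{Q\cap\Omega}\,I_{Z_Q}a.$$
This operator depends only on the set $Z_Q$. With crowding computed in $Z_Q$, Lemma 2 gives
$$\sup_{\rm slices}|\mathcal I_Qa|^2+nN\|\mathcal I_Qa\|_\nu^2\preceq\sum_{z\in Z_Q}\chi_z|a_z|^2. \tag{8}$$
Let $\zeta_z=y_z-\hat s(z)$ be the label noise. It satisfies $|\zeta_z|\preceq1$. The field in Proposition 1 is
$$u=\sum_{Q\text{ interior}}\mathcal I_Q\zeta.$$

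*Proof of Proposition 1(a).* By Lemma 4, it suffices to treat $f$ on $G$. Lemma 2(a) and (6) give $\mathbb E[1_G\frac h{nN}\|f\|_H^2]\preceq1$.

*Interior cells.* Apply Lemma 5 to $g=f-I_{Z_Q}f$, with $\omega=1$ on $Q$ and $\omega$ supported in $3Q$. Here $\|g\|_H\le\|f\|_H$. Also $\omega^2g$ vanishes on $Z$, so $v=g$ on $Q$. Summing over cells, the cost in mean square of replacing $f$ by $I_{Z_Q}y$ on each $Q\cap\Omega$ is at most $\Delta^{-C}N^{-2/D}$.

Next, $I_{Z_Q}y=I_{Z_Q}\hat s+I_{Z_Q}\zeta$. On $3Q$, the field $\hat s$ agrees with an element of $H$ of norm $\preceq1$, obtained with a cutoff at scale $1/\Lambda$. Lemma 2(b) then gives $|I_{Z_Q}\hat s-\hat s|^2\preceq h$ on the slices in $Q\cap\Omega$.

*Other cells.* These lie within $2\Delta$ of the levels $\sigma_1$ and $\sigma_N$. On their intersection with $\Omega$, we have $u=0$, and $\hat s$ has squared norm $\preceq\Delta$. Choose $\omega$ equal to one on
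$$\{w\in\mathcal B/2:\ \hat p(w)\ge\Delta,\ \sigma_1+4\Delta\le\sigma\le\sigma_N-4\Delta\}$$
and supported in the $\Delta$-neighborhood of this set. Then $\mathrm{supp}\,\omega\subset\Omega'$, and $\omega=0$ on the cells in question. On those cells,
$$f=I_Z((1-\omega^2)y)-v,\qquad v=\omega^2f-I_Z(\omega^2f).$$
Lemma 5 bounds $v$. Lemma 2 and (6) give
$$\mathbb E\big[1_G\|1_\Omega I_Z((1-\omega^2)y)\|_\nu^2\big]\preceq\int_{(\mathcal B/2)\cap\{\omega\ne1\}}\hat p\,d\nu\preceq\Delta.$$
The total error is $\preceq\Delta+\Delta^{-C}N^{-1/D}$. This is $\preceq\Delta$ when $A$ is large in terms of $A'$. ∎

### B.5 Local independence of the labels

For $z\in Z$, let $i_z$ be the index of the data point that produced it. Each index occurs exactly once per slice, so the $i_z$ are dependent given $Z$. In a small region, changing a few of them removes the dependence.

**Lemma 6.** Suppose $\Pr(z_{ij}\in U)\le\epsilon$ for all $i,j$. On an extended probability space there are indices $(\tilde i_z)_{z\in Z\cap U}$ that, given the set $Z\cap U$, are independent with laws $\pi(z)$, and that satisfy
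$$\mathbb E\,\#\{z\in Z\cap U:\tilde i_z\ne i_z\}\le\sqrt\epsilon\ \mathbb E|Z\cap U|.$$

*Proof.* Compare the marked point process $\{(z_{ij},i):z_{ij}\in U\}$ with the Poisson process of the same intensity. Put $a_{ij}=\Pr(z_{ij}\in U)$. The KL divergence between the two processes is
$$\sum_{i,j}\mathrm{KL}\big(\mathrm{Ber}(a_{ij})\,|\,\mathrm{Poi}(a_{ij})\big)=\sum_{i,j}\big[(1-a_{ij})\log(1-a_{ij})+a_{ij}\big]\le\sum_{i,j}a_{ij}^2\le\epsilon\,\mathbb E|Z\cap U|.$$
Under the Poisson law, the marks given the positions have the product law $\bigotimes_z\pi(z)$. Let $\mathsf K$ be the KL divergence of the actual conditional law of the marks from this product. By the chain rule, $\mathbb E\mathsf K\le\epsilon\,\mathbb E|Z\cap U|$.

Marton's inequality [17] says that a law at divergence $\mathsf K$ from a product law on $r$ coordinates can be coupled with it at expected Hamming distance at most $\sqrt{r\mathsf K/2}$. Apply this conditionally on $Z\cap U$ and use Cauchy–Schwarz. ∎

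Take $U=3Q$ or $U=3Q\cup3Q'$ for interior cells $Q,Q'$, so that $\epsilon\preceq\Delta^d\le\Delta^2$. For $z$ at level $\sigma$, put
$$\tilde\zeta_z=\sigma^{-2}\Big(x_{\tilde i_z}-\sum_i\pi_i(z)x_i\Big).$$
Given $Z\cap U$, these vectors are independent and centered. They equal $\zeta_z$ wherever the index is unchanged. Split the sum in (8) at $\chi_z=\Delta^{-1/2}$, and use Lemma 6 below that level and (6) above it. This gives
$$\mathbb E\|\mathcal I_Q(\zeta-\tilde\zeta)\|_\nu^2\preceq\Delta^{D+1/2}. \tag{9}$$
Directly from (6) and (8), we also have
$$\mathbb E\|\mathcal I_Q\zeta\|_\nu^2+\mathbb E\|\mathcal I_Q\tilde\zeta\|_\nu^2\preceq\Delta^D. \tag{10}$$

*Proof of Proposition 1(b).* The first claim follows from (10). For the second, write $\mathcal I_Q\tilde\zeta=u^\flat+u^\sharp$, where $u^\flat$ uses only the points with $\chi_z<M$. By (6) and (8), $\mathbb E\|u^\sharp\|_\nu^2\preceq\Delta^D/M$.

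For $w$ on a slice, write $u^\flat(w)=\sum_{\chi_z<M}\mathsf c_z(w)\tilde\zeta_z$, with coefficients determined by $Z_Q$. The supremum bound in (8) and duality give $\sum_{\chi_z<M}\mathsf c_z(w)^2\preceq M$. Conditional independence then gives $\mathbb E|u^\flat(w)|^4\preceq M^2$.

Since $(|u^\flat|-b)_+^2\le|u^\flat|^4/b^2$, summing over cells and using (9) yields
$$\mathbb E\|(|u|-b)_+\|_\nu^2\preceq M^2b^{-2}+M^{-1}+\Delta^{1/2}.$$
Take $M=b^{2/3}$. ∎

*Proof of Proposition 1(c).* Split the integral over pairs of interior cells $Q,Q'$ with the same range of $\sigma$. By Cauchy–Schwarz and (10), each pair contributes $\preceq\Delta^{d+D}$. There are $\preceq\Delta^{-D}$ pairs with $3Q\cap3Q'\ne\emptyset$, and together they contribute $\preceq\Delta^d$.

For any other pair, relabel on $3Q\cup3Q'$. The fields $\mathcal I_Q\tilde\zeta$ and $\mathcal I_{Q'}\tilde\zeta$ are conditionally independent and centered, so they are uncorrelated. By (9) and (10), the pair contributes $\preceq\Delta^{d+D+1/4}$. There are $\preceq\Delta^{-d-D}$ such pairs. ∎

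### B.6 Proof of Theorem 1

Part (i) is contained in Lemma 4. For part (ii), fix an interior cell $Q$ and a point $w=(x,\sigma_j)\in Q\cap\Omega$.

**Step 1: with probability at least $c$, some $z\in Z_Q$ has $|z-w|\preceq h$ and interpolation coefficient $\mathsf c_z(w)\ge1/2$.**

Use coordinates $(x,\tau)$ with $\sigma=\psi(\tau)$, centered at $w$. Near $w$, the slices form the group $\mathbb R^d\times N^{-1}\mathbb Z$. Let $|\cdot|_w$ be the norm obtained by pulling back the spherical metric at $w$. On any ball of radius $\preceq h$, Assumption 1 implies that the spherical distance to $w$ is within a factor two of $|\cdot|_w$. On such a ball, $\hat p$ is also within a factor two of $\hat p(w)$.

Let $\mathfrak m(r)$ be the Haar measure (Lebesgue times counting) of $\{|\cdot|_w\le r\}$. This function is continuous and vanishes at $0$. A maximal $r$-separated subset of the ball of radius $2r$ has at most $5^D$ points, so $\mathfrak m(2r)\le5^D\mathfrak m(r)$.

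Choose $r$ with $n\hat p(w)\mathfrak m(r)=1/4$. Then $r\preceq h$. The ball of radius $r$ contains at most $1/2$ inputs in expectation. For any small constant $c_1$, the ball of radius $c_1r$ contains at least a positive constant in expectation. By independence, with probability at least $c$ there is an input $z$ in the small ball and no other input in the large ball.

On this event, $z$ is at spherical distance at least $r/4$ from all other inputs. Let $\check g$ be the minimum-norm function on the sphere that equals $1$ at $z$ and $0$ on the rest of $Z_Q$. Comparison with a bump gives $\|\check g\|_H^2\le C/r$. Since $\kappa(1)-\kappa(\cos\vartheta)\le C\vartheta$, the reproducing property gives $|\check g(\bar w/|\bar w|)-1|^2\le Cc_1$. Finally,
$$\mathsf c_z(w)=\frac{|\bar w|}{|\bar z|}\,\check g(\bar w/|\bar w|)\ge\frac12$$
when $c_1$ is small. Intersecting with $G_Q$ changes the probability negligibly.

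**Step 2: the label at $z$ creates variance at $w$.**

Let $\mathsf d$ be the diameter of the data, and put $\phi_j(a)=\min\{|a|^2,\mathsf d^2/\sigma_j^4\}$. Then $\phi_j\preceq1$ and $\phi_j(a-a')\le2\phi_j(a)+2\phi_j(a')$.

Relabel on $3Q$, and condition on $Z_Q$ and on all new indices except $\tilde i_z$. Resampling $\tilde i_z$ independently as $\tilde i'_z$ changes $\mathcal I_Q\tilde\zeta(w)$ by at least $|x_{\tilde i_z}-x_{\tilde i_z'}|/(4\sigma_j^2)$. Using Step 1 and the Lipschitz bound on $\hat V$, we get
$$\mathbb E\,\phi_j\big(\hat s(w)+\mathcal I_Q\tilde\zeta(w)-s_{t_j}(x)\big)\ge c\hat V(w)-\Lambda^Ch.$$

**Step 3: integration.**

Integrate against $\gamma_j\min\{p_{t_j},\hat p_{t_j}\}$, and sum over $j$ and the interior cells. By (9), Proposition 1(a) and the boundedness of $\phi_j$, we may replace $\hat s+\mathcal I_Q\tilde\zeta$ by $S$. This costs a constant factor and an additive error $\preceq\Delta^{1/2}$.

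It remains to restore the omitted part of the integral of $\hat V$. The non-interior cells contribute $\preceq\Delta$ inside $\Omega$. Outside $\Omega$, Jensen's inequality gives $\int\hat V^2\hat p_t\le d(d+2)/t^2$. By (3) and Cauchy–Schwarz, that region contributes at most $C\Lambda^{-2}\log(T/\delta)$. All these errors are at most $C/\Lambda$. Since $\phi_j(a)\le|a|^2$, part (ii) follows. ∎

## C Proofs for sampling

All constants in this appendix are universal. Let $\mathbb P$ be the law of $(X_t)_{\delta\le t\le T}$, read in decreasing time, and let $\mathcal F_t=\sigma(X_{t'}:t'\ge t)$. Under $\mathbb P$, the reversed process has drift $s_t(X_t)$ and a driving Brownian motion $W$. All stochastic integrals run in decreasing time. Let $\mathbb Q$ be the law of the continuous interpolation of (1), whose drift on $(t_{j-1},t_j]$ is $S(X_{t_j},\sigma_j)$.

Put $\eta=\sqrt{\varepsilon/d}$ and $\vartheta=(d\varepsilon)^{1/4}$. Then $\varepsilon\le\eta\le1$ and $d\eta=\varepsilon/\eta=\vartheta^2$. Group consecutive windows into *blocks* $[a,b]$, closing a block as soon as $b\ge(1+\eta)a$ or $b=T$. Every block has $b\le(1+3\eta)a$, and there are $\lesssim\eta^{-1}\log(eT/\delta)$ blocks.

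Theorem 2 follows from the next proposition by data processing.

**Proposition 2.** There is a path law $\tilde{\mathbb P}$ such that:

- the values at the block endpoints have the same joint law under $\tilde{\mathbb P}$ as under $\mathbb P$;
- the law of the path on each block under $\tilde{\mathbb P}$ is at most $3/2$ times its law under $\mathbb P$;
- $\mathrm{KL}(\tilde{\mathbb P}|\mathbb Q)$ satisfies the bound (2).

*Proof.* We may assume $E_B<\infty$. All expectations are under $\mathbb P$.

**Step 1: decomposing the drift error.**

Let $\bar e_j$ be $e_j(X_{t_j})$ clipped radially to norm at most $B/\sigma_j$. On $(t_{j-1},t_j]$, write
$$v_t:=S(X_{t_j},\sigma_j)-s_t(X_t)=\bar e_j+r_t.$$
The process $s_t(X_t)=\mathbb E[(X_0-X_t)/t\,|\,\mathcal F_t]$ is a martingale in decreasing time. It satisfies $J(t):=\mathbb E|s_t(X_t)|^2\le d/t$ and $\mathbb E|s_t(X_t)|^4\le d(d+2)/t^2$. Orthogonality of increments and summation by parts give
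$$\sum_j\int_{t_{j-1}}^{t_j}\mathbb E|s_t(X_t)-s_{t_j}(X_{t_j})|^2dt\le\sum_j\gamma_j\big(J(t_{j-1})-J(t_j)\big)\le E_D,$$
where $E_D=d\max_j(\gamma_j/t_{j-1})\log(eT/\delta)$. Therefore
$$\int_\delta^T\mathbb E|r_t|^2dt\le2E_D+2E_B.$$

**Step 2: changing the path inside each block.**

Fix a block $[a,b]$, over which all integrals now run. Put $\lambda=\sqrt{3\eta}\,B$ and
$$M=\int\bar e\cdot dW,\qquad g=\mathbb E[M|X_a,X_b].$$
Since $\int|\bar e|^2\le\lambda^2$, we have $\|g\|_4\le\|M\|_4\lesssim\lambda$. Let $M'$ be $M$ clipped to $[-\frac14,\frac14]$, and set $U=M'-\mathbb E[M'|X_a,X_b]$. Then
$$|U|\le\tfrac12,\qquad\|U\|_3\lesssim\lambda,\qquad\|M-M'\|_2^2\le4\,\mathbb E|M|^3\lesssim\lambda^3.$$

Define $d\tilde{\mathbb P}=\prod_{\rm blocks}(1+U)\,d\mathbb P$. Given all block endpoints, the blocks are independent and each factor has mean one. This proves the first two claims.

By Girsanov's formula, $\mathrm{KL}(\tilde{\mathbb P}|\mathbb Q)$ is the sum of an initialization term and one term per block. The initialization term is $\mathrm{KL}(p_T|\varphi_T)\le\mathrm m_2^2/(2T)$, by convexity. With $V=\int v\cdot dW$, a block term is
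$$\mathcal K=\mathbb E\Big[(1+U)\Big(\log(1+U)-V+\tfrac12\int|v|^2\Big)\Big].$$
We have $(1+U)\log(1+U)\le U+U^2/2+|U|^3$, $\mathbb EU=\mathbb EV=0$ and $\mathbb EV^2=\mathbb E\int|v|^2$. Hence
$$\mathcal K\le\tfrac12\mathbb E(V-U)^2+\mathbb E|U|^3+\tfrac12\mathbb E\Big[|U|\int|v|^2\Big].$$
Moreover,
$$V-U=\int r\cdot dW+g+(M-M')-\mathbb E[M-M'|X_a,X_b].$$
It follows that
$$\mathcal K\lesssim\mathbb E\int|r|^2+\|g\|_2^2+\lambda^3. \tag{11}$$

**Step 3: a Brownian bridge martingale.**

For $t_j\in(a,b]$, define
$$\mu_j=\mathbb E\Big[g\,\frac{X_a-X_{t_j}}{t_j-a}\,\Big|\,\mathcal F_{t_j}\Big],\qquad F_j=\mathbb E|\mu_j|^2,\qquad\mathcal M^2=\sum_j\gamma_jF_j.$$
For $t\le b$, given $X_a$ and $\mathcal F_t$, the variable $g$ is known and the path on $[a,t]$ is a Brownian bridge. The mean of a bridge is linear in time. Therefore
$$\mathbb E[g(X_{t_{j-1}}-X_{t_j})|\mathcal F_{t_j}]=\gamma_j\mu_j,\qquad\mathbb E[\mu_j|\mathcal F_{t_l}]=\mu_l\quad(t_j\le t_l\le b). \tag{12}$$
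In particular $F_j$ is nonincreasing, $(t_j-a)F_j\le\mathcal M^2$, and $\mathbb E|\mu_j-\mu_l|^2=F_j-F_l$.

Let $\Theta=(\int|s_t(X_t)|^2dt)^{1/2}$. Step 1 gives $\|\Theta\|_4\lesssim\sqrt{d\eta}=\vartheta$. By (12),
$$\mathcal M^2=\mathbb E\Big[g\Big(\int\mu\cdot dW+\int\mu\cdot s_t(X_t)\,dt\Big)\Big]\le(\|g\|_2+\|g\|_4\|\Theta\|_4)\,\mathcal M.$$
So $\mathcal M\le\|g\|_2+C\lambda\vartheta$. The same identity with $\bar e$ in place of $\mu$ gives
$$\|g\|_2^2=\mathbb E[gM]\le\sum_j\gamma_j\,\mathbb E[\bar e_j\cdot\mu_j]+C\lambda^2\vartheta. \tag{13}$$

**Step 4: freezing $\mu$ on each window.**

Let $t_{j^+}$ be the upper endpoint of the window containing $t_j$. Let $\mathsf w^2$ be this block's contribution to $E_W$, computed with $\bar e_j$ in place of $e_j(X_{t_j})$. Condition on the upper endpoint of each window and use $F_{j^+}\le F_j$. This gives
$$\sum_j\gamma_j\,\mathbb E[\bar e_j\cdot\mu_{j^+}]\le\mathsf w\,\mathcal M.$$

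To bound the cost of freezing, put $l_0=a\sqrt{\varepsilon\eta}$. For the steps closest to $a$,
$$\sum_{t_j\le a+l_0}\gamma_j\sqrt{F_j-F_{j^+}}\le\sqrt{l_0}\,\mathcal M.$$
For the other steps, $F_j\le\mathcal M^2/l_0$. Each window has length at most $\varepsilon b$, and the decrements of $F$ over different windows telescope. Hence
$$\sum_{t_j>a+l_0}\gamma_j(F_j-F_{j^+})\le\varepsilon b\,\mathcal M^2/l_0.$$
Since $|\bar e_j|\le B/\sqrt a$, Cauchy–Schwarz now gives
$$\sum_j\gamma_j\,\mathbb E[\bar e_j\cdot(\mu_j-\mu_{j^+})]\le\frac{B\mathcal M}{\sqrt a}\Big(\sqrt{l_0}+\sqrt{\varepsilon b(b-a)/l_0}\Big)\lesssim\lambda\sqrt\vartheta\,\mathcal M.$$
Insert these bounds and the bound on $\mathcal M$ into (13). Young's inequality yields
$$\|g\|_2^2\lesssim\mathsf w^2+\lambda^2\vartheta.$$

Finally, $\sum_{\rm blocks}\mathsf w^2\le2E_W+2E_B$. Summing (11) over the blocks gives
$$\sum_{\rm blocks}\mathcal K\lesssim E_D+E_B+E_W+(B^2\vartheta+B^3\sqrt\eta)\log(eT/\delta).$$
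Since $\sqrt\eta\le\vartheta$, this proves the third claim. ∎

## D Full error analysis

### D.1 Proof of Theorem 3

Fix a training outcome in $G'$. Put $e=(S-\hat s)1_\Omega$, and let $\mathbb Q'$ be the path law of the sampler that uses $\hat s+e$. This modified model is used only in the proof.

Apply Proposition 2 to it, with $P_0$ the empirical distribution. Take $B=\Lambda^{A_1}$ and $\varepsilon=\Lambda^{-A_2}$, with large constants $A_1,A_2$ chosen below. Since $\gamma_j/t_{j-1}\preceq1/N$, we can choose the windows so that $1+\varepsilon/4\le\tau_k/\tau_{k-1}\le1+\varepsilon$.

**Step 1: the tail error.** We have $B/\sigma_j\ge B/\Lambda$. Proposition 1(a) and (b) give
$$\mathbb E[1_{G'}E_B]\preceq B^{-2/3}+\Delta^{1/2}.$$

**Step 2: the windowed error.** The functional $E_W$ is a nonnegative quadratic form in $e$, and $E_W(e)\preceq\|e\|_\nu^2$. By Proposition 1(a), it suffices to bound $\mathbb E\,E_W(u)$.

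In each window, the steps with $\tau_k-t_j<\varepsilon^2$ occupy a fraction $\preceq\varepsilon$ of the length. By Cauchy–Schwarz, together they contribute $\preceq\varepsilon\|u\|_\nu^2$.

By convexity, the other steps contribute at most
$$2\sum_j\gamma_j\,\mathbb E_X\big|\mathbb E_X[u(X_{t_j},\sigma_j)|X_{\tau_k}]\big|^2=2\sum_j\gamma_j\iint u(x,\sigma_j)\cdot u(x',\sigma_j)\,\mathsf p_j(x,x')\,dx\,dx'.$$
Here $\tau_k$ is the upper endpoint of the window of $t_j$, and $\mathsf p_j$ is the joint density of two copies of $X_{t_j}$ that are independent given $X_{\tau_k}$. This density does not depend on the training outcome.

Given $X_0$ and $X_{\tau_k}$, the variable $X_{t_j}$ is Gaussian, with variance $t_j(\tau_k-t_j)/\tau_k\ge\varepsilon^2/2$ in each coordinate. Hence $\mathsf p_j\preceq\varepsilon^{-d}$. Take the expectation over training inside the integral and use Proposition 1(c). We obtain
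$$\mathbb E[1_{G'}E_W]\preceq\varepsilon+\varepsilon^{-d}\Delta^{1/4}.$$

**Step 3: choice of parameters.** Altogether,
$$\mathbb E\big[1_{G'}\mathrm{KL}(\tilde{\mathbb P}|\mathbb Q')\big]\le C\,\frac{\hat{\mathrm m}_2^2}T+\Lambda^C\big(B^{-2/3}+B^3\varepsilon^{1/4}+\varepsilon^{-d}\Delta^{1/4}+N^{-1}\big).$$
The exponent $C$ does not depend on $A_1,A_2,A',A$. Choose these four constants, in that order, large enough for Appendix B and so that the second term is at most $\Lambda^{-2}$.

**Step 4: returning to the actual network.** Let $\mathcal E$ be the event that $(X_{t_j},\sigma_j)\notin\Omega$ for some $j\ge1$. Driven by the same noise, the actual and the modified sampler agree until they leave $\Omega$. The endpoint law of $\tilde{\mathbb P}$ is $\hat p_\delta$. Therefore
$$\mathrm{TV}(q,\hat p_\delta)\le\mathbb Q'(\mathcal E)+\mathrm{TV}(\tilde{\mathbb P},\mathbb Q')\le\tilde{\mathbb P}(\mathcal E)+2\,\mathrm{TV}(\tilde{\mathbb P},\mathbb Q').$$

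Under $\tilde{\mathbb P}$, all block endpoints satisfy the bound in (3) with probability at least $1-2\Lambda^{-4}$. In a block $[a,b]$, the event $\sup_t|X_t-X_a|>\sqrt a$ has $\mathbb P$-probability at most $Ce^{-c/\eta}$. Its $\tilde{\mathbb P}$-probability is at most $3/2$ times that. If none of these exceptions occurs, then $\mathcal E$ does not occur. Thus
$$\tilde{\mathbb P}(\mathcal E)\le2\Lambda^{-4}+C\eta^{-1}e^{-c/\eta}\log\Lambda\le C/\Lambda.$$
Pinsker's inequality, Jensen's inequality and $\Pr(G'^c)\preceq1/N$ complete the proof. ∎

### D.2 Proof of Corollary 1

Let $\varphi^*(x)=\sup_{|y|\le1}\varphi_\delta(x-y)$. Then $\mathrm{Var}\,\hat p_\delta(x)\le\varphi^*(x)p_\delta(x)/n$ and $\int\varphi^*\le C(1+\delta^{-d/2})$. By Cauchy–Schwarz,
$$\mathbb E\,\mathrm{TV}(\hat p_\delta,p_\delta)\le C\sqrt{(1+\delta^{-d/2})/n}.$$
Together with Theorem 3, this proves the first bound.

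Now let $p_0$ be an $\alpha$-Hölder density supported in the unit ball, with $\alpha\le2$. Then
$$\int|p_0(x+v)+p_0(x-v)-2p_0(x)|\,dx=O(|v|^\alpha).$$
Averaging over $v\sim\varphi_\delta$ gives $\mathrm{TV}(p_\delta,P_0)=O(\delta^{\alpha/2})$. For large $n$, both schedules satisfy Assumption 1 with $\Lambda=n^2$. Substituting $\delta$, $T$ and $N$ gives the stated rate.

For the score error, note that $\max_j\gamma_j\to0$. Almost surely, $\hat p$ and $\hat V$ converge to their population versions locally uniformly on $\mathbb R^d\times(0,\infty)$, by the strong law and equicontinuity. Theorem 1(ii) and Fatou's lemma give
$$\liminf_{n\to\infty}\mathbb E\,E_S\ge c\int_0^\infty t^{-2}\,\mathrm{mmse}(t)\,dt.$$
By the I-MMSE formula [25], the integral over $(a,\infty)$ equals twice the mutual information $I(X_0;X_a)$. The differential entropy of $X_a$ is at least $-\log\|p_0\|_\infty$, so
$$I(X_0;X_a)\ge-\log\|p_0\|_\infty-\tfrac d2\log(2\pi ea).$$
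This tends to infinity as $a\to0$. ∎
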